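# A Constant Price of Anarchy for Unrelated Machine Scheduling via Interpolation Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an interpolation mechanism, as defined by Braverman, Mao and Weinberg, a non-truthful exchange of messages selects a truthful mechanism, which is then run. We show that a very short exchange overcomes the Nisan–Ronen barrier for makespan on $n$ unrelated machines, where even randomized truthful mechanisms lose a factor $(n+1)/2$.

For $m$ jobs with processing times in $[1,H]$, we give an interpolation mechanism whose price of anarchy at complete-information correlated equilibria is at most $3+\varepsilon$, in expectation over a public seed drawn once before play. Each machine broadcasts $O(\log(nmH/\varepsilon))$ non-truthful bits. The second phase is universally truthful and assigns each job separately. Without a seed we obtain $O(\log n/\log\log n)$. Both mechanisms use polynomially large side payments, and swap-regret learners attain both bounds within $\mathrm{poly}(n,m,H,1/\varepsilon)$ rounds.

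Our main tool also applies to any quasi-linear setting with finitely many outcomes and values in $[0,1]$. There, $O(\log(n/\varepsilon))$ bits per agent followed by weighted VCG maximize any monotone, concave, 1-Lipschitz function of the expected values, up to an additive $\varepsilon$, at every correlated equilibrium.

## 1 Introduction

In the scheduling problem of Nisan and Ronen [NR01], a designer assigns $m$ jobs to $n$ selfish machines and wants to minimize the largest load. Each machine privately knows her processing times and can be paid for her work. If the times are public, a 2-approximation is computable in polynomial time [LST90].

Truthful mechanisms do far worse. The best deterministic ratio is exactly $n$ [CKK23], and mechanisms that are only truthful in expectation still lose $(n+1)/2$ [ACKKS26] (see also [Li26, WXZ26]). Simply giving up truthfulness does not help either. Filos-Ratsikas, Giannakopoulos and Lazos [FGL19] show that every deterministic direct mechanism that always has pure equilibria has price of anarchy at least $n$.

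Braverman, Mao and Weinberg [BMW16] propose a model between these two approaches. In an *interpolation mechanism*, agents first send strategic messages, and the messages determine which truthful mechanism is run. If the messages are simultaneous and of logarithmic length, the mechanism is *a priori learnable*: each agent has polynomially many strategies, so ordinary learning algorithms approach a correlated equilibrium in polynomial time.

The theorems of [BMW16] are lower bounds for combinatorial auctions. Their motivating example, the single-bid auction [DMSW15], has price of anarchy $O(\log m)$, a guarantee that truthful mechanisms have since surpassed [AKS21]. They also suggest that interpolation should be useful in other settings where truthfulness is known to be costly.

This raises a basic question about the model: can a few non-truthful bits achieve something that *no* truthful mechanism comes close to? We show that they can, for the Nisan–Ronen problem itself.

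### 1.1 Our Results

**Task-Independent Mechanisms.** Theorem 1 (Section 4) gives price of anarchy $3+\varepsilon$ for makespan when times lie in $[1,H]$ and a public random seed is fixed before play. Each machine announces at most five numbers of $O(\log(nmH/\varepsilon))$ bits. Each job is then assigned by its own truthful auction. Without the seed, the bound is $O(\log n/\log\log n)$.

For fixed $\varepsilon$ and $n,H\le\mathrm{poly}(m)$, both mechanisms are a priori learnable. The bounds hold even at approximate correlated equilibria with inverse-polynomial error. To our knowledge, no $o(n)$ price of anarchy was known for this problem with polynomially many strategies per machine.

Appendix A shows that the truthful lower bound persists when $H=m^3$ and $m$ is large. It also shows that $\Omega(n)$ first-phase bits in total are necessary for a constant ratio with a task-independent second phase.

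**Weighted VCG Mechanisms.** Theorem 2 (Section 5) concerns arbitrary valuations in $[0,1]$ over a finite set of outcomes, which includes combinatorial auctions. Two short numbers per agent, followed by weighted VCG, optimize any monotone, concave, 1-Lipschitz function of the expected values up to an additive $\varepsilon$. One example is ex-ante max-min fairness, for which truthful mechanisms lose a factor $n/2$ even with one item.

**Techniques and Earlier Work.** A weighted auction balances the loads well if its weights are right. The difficulty is that the machines must choose the weights, and they have a stake in the choice. We split each parameter between two machines. A *forecaster* is rewarded for predicting where one small gradient step would move it. A *setter* chooses it, and is fined for disagreeing with the forecast. We implement the forecaster's reward without disturbing exact truthfulness. Two applications of Jensen's inequality then show that every correlated equilibrium satisfies a first-order optimality condition (Section 3).

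Several ingredients come from earlier work.

- Letting agents set or guess one another's prices goes back to Walker [Wal81] and Varian [Var94]. Healy and Mathevet [HM12] use it to obtain stable dynamics. Messages in that literature grow with the number of goods.
- Abreu and Matsushima [AM92] use low-probability lotteries to approximately implement essentially any rule on a finite domain under complete information. Their messages describe entire type profiles, so they would give exponentially many strategies here.
- The link between calibration and correlated equilibrium is due to Foster and Vohra [FV97]. Rubinstein and Singla [RS26] use calibration against monotone tests to learn prices from samples.
- Machine weights as a summary of a fractional schedule appear in [LLMV20], and weighted per-job auctions are used in scheduling with predictions [BGT23, CGJ25]. There the advice comes from an outside source, while ours comes from the machines.
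- The sparsity of ties is familiar from [LST90] and, under generic perturbations, from [HMRRV16].
- Optimizing nonlinear objectives through weighted welfare is familiar from Bayesian mechanism design [CDW13], where the benchmark is the best Bayesian truthful mechanism. Our benchmark is the unconstrained optimum.

### 1.2 Discussion and Future Work

Our guarantees use the solution concept of [BMW16]: the instance is fixed, and the agents reach a correlated equilibrium, for instance by learning. We make no claim about Bayes–Nash or coarse correlated equilibria. The polynomials involved have large degree, and the side payments can far exceed the cost of the schedule. It would be valuable to obtain similar guarantees with frugal payments.

We also do not know whether $3+\varepsilon$ can be improved to $2+\varepsilon$ with a universally truthful second phase, or whether a constant is possible without the seed. The question in [BMW16] about welfare under adaptive posted prices is not addressed here.

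## 2 Preliminaries

There are $n\ge2$ machines and $m$ jobs. Machine $i$ needs time $t_{ij}\in[1,H]$ for job $j$, where $H\ge2$ is known and the times are real numbers. We write $t^j=(t_{1j},\dots,t_{nj})$ and $x_+=\max\{x,0\}$. Every job is assigned to exactly one machine. A machine's utility is her payment, which may have either sign, minus her load. The optimal makespan satisfies $\mathrm{OPT}\ge1$, and every schedule has makespan at most $mH$.

A mechanism is *truthful* if honest reporting always maximizes expected utility. It is *universally truthful* if it is a lottery over deterministic truthful mechanisms. It is *task-independent* if, once its coins are fixed, the recipient of job $j$ depends only on the reported $t^j$.

We use the following standard fact. Suppose that, in a task-independent rule, a machine that wins a job still wins it after lowering her report. Pay each winner the supremum of her winning reports in $[1,H]$. These *threshold payments* are truthful and give machine $i$ utility

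$$\sum_j\int_{t_{ij}}^{H}\mathbf 1[\,i\text{ wins }j\text{ when she reports }s\,]\,ds. \tag{1}$$

Truthfulness is preserved if we add to an agent's payment any term that does not depend on her own report.

### 2.1 Interpolation Mechanisms

We need only first phases consisting of one round.

**Definition 1** ([BMW16]). In phase one of an *interpolation mechanism*, each agent simultaneously broadcasts a message. The messages select a truthful mechanism, which is run in phase two. The mechanism is *a priori learnable* if each message has $O(\log m)$ bits.

A *seeded* interpolation mechanism also depends on a random string. This string is independent of the instance and is published once, before any play.

### 2.2 Price of Anarchy and Learning

Fix an instance and a seed, and let the agents report truthfully in phase two. This defines a finite game whose strategies are the messages.

**Definition 2.** A distribution over message profiles is a *$\delta$-correlated equilibrium* ($\delta$-CE) if no agent gains more than $\delta$ in expectation by applying some function to her own message. The *price of anarchy at $\delta$-CE* is at most $\alpha$ if, for every instance, the expected makespan of the worst $\delta$-CE, averaged over the seed, is at most $\alpha\cdot\mathrm{OPT}$.

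**Observation 1.** *Suppose that the number of messages, the utilities and $1/\delta$ are polynomially bounded. If every agent runs a standard swap-regret algorithm, then after polynomially many rounds the play in a uniformly random round is a $\delta$-CE. Each agent needs to observe only her own realized utility.*

*Proof.* The expected gain from a deviation function is the expected average regret against that function. The bandit algorithm of [BM07] drives this to zero at a polynomial rate. ∎

## 3 Steering the Second Phase

In this section we make the equilibrium tune the parameters of a truthful mechanism. The construction works in any quasi-linear setting, and $t$ denotes the type profile.

Let $R$ be a set of *controls*. Control $r$ takes a value $\theta_r$ in a closed interval $I_r$. For every vector $\theta$ we are given a universally truthful mechanism $M(\theta)$. Each control has a *signal* $V_r(t,\theta)$, which we think of as positive when $\theta_r$ ought to increase. Each control is also assigned two distinct agents, its *forecaster* and its *setter*. Every agent has $O(1)$ such roles.

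**Definition 3.** A *probe of strength $\kappa$* for $r$ is a family of universally truthful mechanisms $Q_r(\theta,a)$, for $a\in I_r$, in which the forecaster's expected utility under truthful reports has the form
$$U_r(t,\theta)+\kappa\,a\,V_r(t,\theta).$$

**Lemma 1 (Steering).** *Let $B\ge1$ and $\zeta,\eta\in(0,1)$. Suppose that $I_r\subseteq[0,B]$ and $|V_r|\le B$ for all $r$, that every control has a probe of strength $\kappa\in[1/B,1]$, and that all expected truthful utilities in $M$ and in the probes lie in $[-B,B]$.*

*Then there are $\delta=1/\mathrm{poly}(nB/\zeta\eta)$ and an interpolation mechanism with $O(\log(nB/\zeta\eta))$ bits per agent with the following properties. The messages determine $\theta$. Phase two runs $M(\theta)$ with probability $1-\zeta$ and a probe otherwise, with polynomially bounded side payments that depend only on the messages. For every $t$, every $\delta$-CE satisfies*

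$$\mathbb E\big[\psi(\theta_r)\,V_r(t,\theta)\big]\ge-\eta \tag{2}$$

*for every control $r$ and every nondecreasing 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ that vanishes somewhere in $I_r$.*

*Proof.* Set
$$\gamma=\frac{\eta}{B^2},\quad \beta=\frac{\gamma\eta}{4B},\quad \lambda=\frac{\zeta\kappa}{2\gamma|R|},\quad h=\frac{\beta^2}{12B},\quad K=\frac{6B}{\beta^2},\quad \delta=\min\Big\{1,\frac{\lambda\beta^2}{2}\Big\}.$$

In phase one, the forecaster of $r$ announces $a_r$ and the setter announces $\theta_r$. Both choose from a grid of spacing at most $h$ in $I_r$.

In phase two, with probability $1-\zeta$ we run $M(\theta)$. Otherwise we choose $r$ uniformly and run $Q_r(\theta,a_r)$. In either case, for every $r$, we pay its forecaster $\lambda(2a_r\theta_r-a_r^2)$ and fine its setter $K(\theta_r-a_r)^2$. Phase two is universally truthful for every message profile.

Fix a $\delta$-CE and a control $r$, and drop the subscript from $a_r$. Let $G=\theta_r+\gamma V_r(t,\theta)$, so that $|G|\le2B$.

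*The forecaster.* The only part of her expected utility that depends on $a$ is
$$\frac{\zeta\kappa}{|R|}\,aV_r+\lambda(2a\theta_r-a^2)=\lambda G^2-\lambda(a-G)^2 .$$
Let $\bar G=\mathbb E[G\mid a]$, and let $\hat a$ be the projection of $\bar G$ onto $I_r$. She may replace $a$ by the grid point nearest to $\hat a$ and keep the rest of her message. Projection gives
$$(a-\bar G)^2-(\hat a-\bar G)^2\ge(a-\hat a)^2,$$
and rounding increases the squared error by at most $6Bh$. Hence
$$\mathbb E(a-\hat a)^2\le\delta/\lambda+6Bh\le\beta^2 .$$

*The setter.* Let $\hat\theta=\mathbb E[a\mid\theta_r]\in I_r$. She may replace $\theta_r$ by the grid point nearest to $\hat\theta$. This lowers her expected fine by at least $K(\mathbb E(\theta_r-\hat\theta)^2-h^2)$ and changes the rest of her utility by at most $2B$. Hence
$$\mathbb E(\theta_r-\hat\theta)^2\le(\delta+2B)/K+h^2\le\beta^2 .$$

*Combining the two.* Choose $c\in I_r$ with $\psi(c)=0$, and let $\Psi(x)=\int_c^x\psi$. The function $\Psi$ is convex, is $B$-Lipschitz on $I_r$, and does not increase under projection onto $I_r$. By Jensen's inequality,
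$$\mathbb E\Psi(\theta_r)\le\mathbb E\Psi(\hat\theta)+B\beta\le\mathbb E\Psi(a)+B\beta,$$
$$\mathbb E\Psi(a)\le\mathbb E\Psi(\hat a)+B\beta\le\mathbb E\Psi(\bar G)+B\beta\le\mathbb E\Psi(G)+B\beta .$$
Since $\psi$ is 1-Lipschitz, $\Psi(G)\le\Psi(\theta_r)+\gamma\psi(\theta_r)V_r+\gamma^2B^2/2$. Therefore
$$\mathbb E[\psi(\theta_r)V_r]\ge-\gamma B^2/2-2B\beta/\gamma=-\eta. \qquad ∎$$

Taking $\psi(x)=x-c$ gives a form that we will use repeatedly:

$$\mathbb E\big[V_r(t,\theta)\,(c-\theta_r)\big]\le\eta\qquad\text{for all }c\in I_r. \tag{3}$$

Adding a polynomially large constant to all payments makes participation individually rational and does not change the equilibria.

It remains to construct probes. We cannot just pay the forecaster $\kappa aV_r$, because $V_r$ depends on her own report. Instead we perturb the *allocation*, so that the reward becomes part of her truthful utility. In scheduling this is possible for every smooth signal that is a sum over jobs.

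**Lemma 2.** *Let $B_0\ge1$, $I_r\subseteq[0,B_0]$ and $V_r(t,\theta)=\sum_j\varphi_j(t^j,\theta)$. Suppose that each $\varphi_j$ is twice continuously differentiable in $t^j$, and that $\varphi_j$ and its first and second partial derivatives in $t^j$ are at most $B_0$ in absolute value. Then, for any choice of forecaster, $r$ has a task-independent probe of strength $\kappa=1/(8HB_0^2)$, with utilities at most $2mH$ in absolute value.*

*Proof.* Let $i$ be the forecaster, and fix a machine $k\ne i$. Given the reports, put
$$\pi_j=\frac12+\frac{t_{kj}-t_{ij}}{4H}-\kappa a\,\frac{\partial\varphi_j}{\partial t_{ij}}(t^j,\theta).$$
By the choice of $\kappa$, this lies in $[1/8,7/8]$, is strictly decreasing in $t_{ij}$, and is strictly increasing in $t_{kj}$.

Draw $u$ uniformly from $[0,1]$. Give job $j$ to $i$ if $u\le\pi_j$, and to $k$ otherwise. For each $u$ the rule is monotone for $i$ and $k$, and no other machine ever wins. Threshold payments therefore make it truthful.

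Also pay machine $i$ the amount $\kappa a\sum_j\varphi_j((H,t^j_{-i}),\theta)$, which does not depend on her report. By (1) and the fundamental theorem of calculus, her expected utility is
$$\sum_j\int_{t_{ij}}^H\Big(\frac12+\frac{t_{kj}-s}{4H}\Big)ds+\kappa a\sum_j\varphi_j(t^j,\theta). \qquad ∎$$

## 4 Task-Independent Mechanisms

In this section we prove our main theorem.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and let all processing times lie in $[1,H]$. There are $\delta=1/\mathrm{poly}(n,m,H,1/\varepsilon)$ and two interpolation mechanisms, each with $O(\log(nmH/\varepsilon))$ first-phase bits per machine, polynomially bounded payments, and a universally truthful, task-independent second phase, such that:*

*(a) the first is seeded and has price of anarchy at most $3+\varepsilon$ at $\delta$-CE;*

*(b) the second has no seed and has price of anarchy $O(\log n/\log\log n)$ at $\delta$-CE.*

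**Proof overview.** We use three kinds of controls. A deadline $T$ keeps jobs away from machines on which they are too long. Weights $w_i$ balance a fractional schedule. Priorities $y_i$ spread out the jobs for which several machines nearly tie. The seed makes near-ties sparse, so that each machine receives at most two such jobs.

### 4.1 The Mechanism

We assume $\varepsilon\le1/10$ and prove the bound $3+18\varepsilon$, from which the theorem follows by rescaling. "Polynomial" means at most $(nmH/\varepsilon)^C$ for an absolute constant $C$. Set
$$\zeta=\frac{\varepsilon}{mH},\qquad W=\frac n\varepsilon,\qquad \Lambda=\frac{16nW}{\varepsilon^3},\qquad Y=40mn.$$

The controls are $\theta=(T,w,y)\in[\tfrac12,3mH]\times[1,W]^n\times[0,Y]^n$. The seed consists of independent numbers $\xi_{ij}$, each uniform on $[0,\varepsilon]$. The *score* of machine $i$ for job $j$ is
$$s_{ij}=w_i\,e^{\xi_{ij}}\,d_{ij},\qquad\text{where } d_{ij}=t_{ij}+\Lambda\,(t_{ij}-T)_+^3 .$$
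For $\Delta>0$, let $N_j=\{i:s_{ij}\le e^{\Delta}\min_ks_{kj}\}$ be the set of machines that nearly tie for job $j$. The next lemma is proved in Appendix B.

**Lemma 3.** *There is $\Delta\in(0,1]$, with $1/\Delta$ polynomial, such that for every instance the following holds with probability at least $1-\zeta$ over the seed. For all $T$, all $w$ and all $A\subseteq[n]$,*

$$\sum_j\big(|N_j\cap A|-1\big)_+\le\tfrac54|A| . \tag{4}$$

Fix this $\Delta$, and set
$$\rho=\frac{\Delta}{8Y},\qquad \mu=\frac{\rho}{10},\qquad q=\frac1\mu\ln\frac{2nm}{\zeta}.$$

**The mechanism $M(\theta)$** gives job $j$ to the machine that minimizes $\ln s_{ij}+\rho y_i$. It breaks ties by index and uses threshold payments. Since $s_{ij}$ increases with $t_{ij}$, it is truthful.

To define the signals, we smooth the minimum score:
$$S_j=\Big(\sum_is_{ij}^{-q}\Big)^{-1/q},\qquad\text{so that}\qquad e^{-\mu}\min_is_{ij}\le S_j\le\min_is_{ij}.$$
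As a function of the scores, $S_j$ is concave, nondecreasing and homogeneous of degree one. Let
$$F(T,w)=\sum_jS_j-T\sum_iw_i-\frac{\|w\|_2^2}{2W^2},$$
$$L_i=\frac{\partial}{\partial w_i}\sum_jS_j=\sum_je^{\xi_{ij}}d_{ij}\Big(\frac{S_j}{s_{ij}}\Big)^{q+1}.$$
We think of $L_i$ as the fractional load of machine $i$.

Next fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Let $\omega_{ij}=\chi(\Delta^{-1}\ln(s_{ij}/S_j))$. Note that $\omega_{ij}=0$ unless $i\in N_j$. Let
$$C(T,w,y)=\sum_j\Big[\sum_i\omega_{ij}y_i-\ln\Big(\frac1n\sum_ie^{\omega_{ij}y_i}\Big)\Big],$$
$$\Gamma(T,w,y)=C(T,w,y)-\frac54\sum_iy_i-\frac{\|y\|_2^2}{40Y},$$
$$D_i=\frac{\partial C}{\partial y_i}=\sum_j\omega_{ij}\Big(1-\frac{e^{\omega_{ij}y_i}}{\sum_ke^{\omega_{kj}y_k}}\Big).$$
Roughly, $D_i$ counts the near-ties involving $i$ in which some other participant has a larger value of $y$. Every term of $L_i$ and of $D_i$ is nonnegative. The function $F$ is strongly concave in $w$, and $\Gamma$ is strongly concave in $y$.

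**The signals** are
$$V_T=F,\qquad V_{w_i}=\frac{\partial F}{\partial w_i},\qquad V_{y_i}=\frac{\partial\Gamma}{\partial y_i}.$$
Machine $i$ forecasts $w_i$ and $y_i$, and machine $i+1 \pmod n$ sets them. Machine 1 forecasts $T$, and machine 2 sets it.

We check that Lemma 2 applies. Each signal is a sum over $j$ of functions of $(t^j,\theta)$, once the terms depending only on $\theta$ are absorbed into job 1. All the functions above, and their first and second partial derivatives in $(t,\theta)$, are continuous and polynomially bounded, uniformly over the seed. This follows from the chain rule and three facts:

- The scores are twice continuously differentiable, have polynomially bounded derivatives, and lie between 1 and a polynomial.
- $\ln S_j$ is a rescaled log-sum-exp of the numbers $\ln s_{ij}$, and the partial derivatives of log-sum-exp of any fixed order are bounded by a constant.
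- $(S_j/s_{ij})^{q+1}$ is the exponential of the nonpositive quantity $(q+1)(\ln S_j-\ln s_{ij})$.

So Lemma 2 supplies probes, and Lemma 1 applies with a polynomial $B$. Our mechanism is the one given by Lemma 1, with $\eta$ chosen in Lemma 5 below. Let $P\ge1$ be a polynomial such that $F,\Gamma,L_i,D_i$ and $\sum_jS_j$ are all $P$-Lipschitz in $\theta$ for the $\ell_1$ norm.

### 4.2 Proof

Fix an instance and a seed. Since the scores are nonincreasing in $T$ and $\sum_iw_i\ge n$,

$$F(T',w)\le F(T,w)-n(T'-T)\qquad\text{for }T'\ge T. \tag{5}$$

At $T=\frac12$ and $w=(1,\dots,1)$, every score is at least $\Lambda/8$. Then $S_j\ge\Lambda/16>n$, and so $F>0$.

At $T=e^\varepsilon\mathrm{OPT}$, every pair $(i,j)$ used by an optimal schedule has $d_{ij}=t_{ij}$. Bounding $S_j$ by the score of that pair gives $\sum_jS_j\le T\sum_iw_i$, and so $F<0$ for every $w$.

Hence there is a unique $T^*\in(\frac12,e^\varepsilon\mathrm{OPT})$ with $\max_wF(T^*,w)=0$. Let $w^*$ attain this maximum, let $y^*$ maximize $\Gamma(T^*,w^*,\cdot)$, and put $\theta^*=(T^*,w^*,y^*)$. We first show that $\theta^*$ is well balanced, and then that every equilibrium is concentrated near it.

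**Lemma 4.** *At $\theta^*$ we have $\sum_jS_j\le2nWT^*$ and $L_i\le(1+2\varepsilon)T^*$ for all $i$. If (4) holds, then also $D_i\le1.3$ for all $i$.*

*Proof.* The first bound follows from $F(T^*,w^*)=0$ and $T^*\ge\frac12$.

Let $e_i=L_i-T^*$. By homogeneity, $\sum_iw_i^*L_i=\sum_jS_j$. Therefore
$$\sum_iw_i^*e_i=\frac{\|w^*\|_2^2}{2W^2}\le\frac n2 .$$
If $w_i^*<W$, optimality gives $e_i\le w_i^*/W^2\le\varepsilon/n\le\varepsilon T^*$. If $w_i^*>1$, optimality gives $e_i\ge0$. If $w_i^*=1$, then $w_i^*e_i\ge-T^*$. Thus every term of the sum is at least $-T^*$. A machine with $w_i^*=W$ therefore has $We_i\le n/2+nT^*\le2nT^*$, that is, $e_i\le2\varepsilon T^*$.

Now assume (4). The function $z\mapsto\sum_iz_i-\max_iz_i$ is nondecreasing in each coordinate, and $\omega_{ij}y_i\le y_i\mathbf 1[i\in N_j]$. Writing $A_u=\{i:y_i>u\}$, the $j$th term of $C$ is therefore at most
$$\ln n+\sum_{i\in N_j}y_i-\max_{i\in N_j}y_i=\ln n+\int_0^\infty\big(|N_j\cap A_u|-1\big)_+\,du .$$
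Summing over $j$ and applying (4) gives $C\le m\ln n+\frac54\sum_iy_i$. Since $\Gamma=0$ at $y=0$, it follows that
$$\|y^*\|_2^2\le40Ym\ln n<Y^2.$$
So every $y_i^*$ is less than $Y$, and optimality gives $D_i\le\frac54+y_i^*/(20Y)\le1.3$. ∎

**Lemma 5.** *There is an inverse-polynomial $\eta$ such that, for every instance and every seed, every $\delta$-CE has $\|\theta-\theta^*\|_1\le\varepsilon/P$ with probability at least $1-\zeta$.*

*Proof.* Call a quantity *small* if it is at most $\eta^c$ times a polynomial independent of $\eta$, for an absolute constant $c>0$. Sums, polynomial multiples and square roots of small quantities are small.

*The deadline is not too large.* If $T\ge T^*$, then (5) gives $F(T,w)\le-n(T-T^*)$ for every $w$. Applying (2) with $\psi(x)=(x-T^*)_+$ yields $\mathbb E(T-T^*)_+^2\le\eta$. So $\mathbb E(T-T^*)_+$ is small.

*The deadline is not too small.* The function $\psi(x)=(x-T^*)_+-1$ vanishes at $T^*+1\le3mH$. Applying (2) with this $\psi$ gives
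$$\mathbb E F(T,w)\le\eta+\mathbb E\big[(T-T^*)_+F(T,w)\big]\le\eta .$$
By concavity in $w$ and by (3),

$$\mathbb E\big[F(T,w^*)-F(T,w)\big]\le\sum_i\mathbb E\big[V_{w_i}\cdot(w_i^*-w_i)\big]\le n\eta. \tag{6}$$

Hence $\mathbb EF(T,w^*)\le(n+1)\eta$. On the other hand, $F(T^*,w^*)=0$, so (5) and the Lipschitz bound give
$$F(T,w^*)\ge n(T^*-T)_+-P(T-T^*)_+ .$$
Thus $\mathbb E(T^*-T)_+$ is small, and so is $\mathbb E|T-T^*|$.

*The weights.* By strong concavity and the optimality of $w^*$,
$$\frac{\|w-w^*\|_2^2}{2W^2}\le F(T^*,w^*)-F(T^*,w)\le F(T,w^*)-F(T,w)+2P|T-T^*| .$$
Taking expectations and using (6), we find that $\mathbb E\|w-w^*\|_1$ is small.

*The priorities.* In the same way,
$$\frac{\|y-y^*\|_2^2}{40Y}\le\Gamma(T,w,y^*)-\Gamma(T,w,y)+2P\big(|T-T^*|+\|w-w^*\|_1\big).$$
By concavity in $y$ and by (3), the first difference on the right has expectation at most $n\eta$.

So $\mathbb E\|\theta-\theta^*\|_1$ is small. An inverse-polynomial $\eta$ makes it at most $\zeta\varepsilon/P$, and Markov's inequality finishes the proof. ∎

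*Proof of Theorem 1.* Call $\theta$ *good* if $\|\theta-\theta^*\|_1\le\varepsilon/P$. We have $T^*\le e^\varepsilon\mathrm{OPT}$ and $\mathrm{OPT}\ge1$, so by Lemma 4 every good $\theta$ satisfies
$$T\le(1+3\varepsilon)\mathrm{OPT},\qquad L_i\le(1+5\varepsilon)\mathrm{OPT},\qquad\sum_jS_j\le4nW\,\mathrm{OPT}.$$
If (4) holds, it also satisfies $D_i\le1.4$.

At a good $\theta$, the inequality $s_{ij}\le2S_j$ implies $\Lambda(t_{ij}-T)_+^3\le8nW\,\mathrm{OPT}$. By the choice of $\Lambda$,

$$s_{ij}\le2S_j\ \Longrightarrow\ t_{ij}\le T+\varepsilon\,\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}. \tag{7}$$

**(a)** Suppose that (4) holds, that $\theta$ is good, and that $M(\theta)$ gives job $j$ to machine $i$. Since $\rho Y=\Delta/8$, we have $\ln(s_{ij}/S_j)\le\Delta/8+\mu$. In particular, (7) applies. Call $j$ *contested* if some $k\ne i$ has $s_{kj}\le e^\mu s_{ij}$, and *clear* otherwise.

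If $j$ is clear, then
$$\Big(\frac{S_j}{s_{ij}}\Big)^{q+1}=\Big(1+\sum_{k\ne i}(s_{ij}/s_{kj})^q\Big)^{-(q+1)/q}\ge(1+ne^{-q\mu})^{-2}\ge1-\varepsilon .$$
So the clear jobs of machine $i$ have total length at most $L_i/(1-\varepsilon)\le(1+7\varepsilon)\mathrm{OPT}$.

If $j$ is contested by $k$, then $\ln(s_{kj}/S_j)\le\Delta/8+2\mu\le\Delta/2$. Hence $\omega_{ij}=\omega_{kj}=1$. Because $i$ won the job,
$$\rho y_i\le\rho y_k+\ln(s_{kj}/s_{ij})\le\rho y_k+\mu,$$
so $y_i\le y_k+0.1$. Job $j$ therefore contributes at least $1/(1+e^{0.1})>0.47$ to $D_i$. Since $D_i\le1.4$, machine $i$ receives at most two contested jobs.

The makespan of $M(\theta)$ is thus at most
$$(1+7\varepsilon)\mathrm{OPT}+2(1+4\varepsilon)\mathrm{OPT}=(3+15\varepsilon)\mathrm{OPT}.$$
Three events remain: the seed violates (4), $\theta$ is not good, or a probe is run. Each has probability at most $\zeta$ and adds at most $\zeta mH=\varepsilon\le\varepsilon\,\mathrm{OPT}$ to the expected makespan. The total is $(3+18\varepsilon)\mathrm{OPT}$.

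**(b)** Fix $\xi=0$, and keep the same signals and probes. Change $M(\theta)$ as follows. Draw independent exponential variables $Z_{ij}$ of mean one, and give job $j$ to the machine minimizing $s_{ij}^qZ_{ij}$. With threshold payments this is universally truthful. Jobs are assigned independently, and $i$ receives $j$ with probability $p_{ij}=(S_j/s_{ij})^q$.

Lemma 5, the bound on $L_i$, and (7) do not use (4) or the choice of $M$, so they still hold. Fix a good $\theta$. A pair with $s_{ij}>e^\mu S_j$ has $p_{ij}\le\zeta/(2nm)$, so with probability at least $1-\zeta$ no such pair is used.

Every other pair satisfies $t_{ij}\le(1+4\varepsilon)\mathrm{OPT}$ by (7), and $p_{ij}\le2(S_j/s_{ij})^{q+1}$. The load that these pairs place on machine $i$ is a sum of independent variables of size $O(\mathrm{OPT})$, with mean at most $2L_i=O(\mathrm{OPT})$. By the Chernoff bound and a union bound, the expected maximum of the $n$ sums is $O(\log n/\log\log n)\cdot\mathrm{OPT}$. The exceptional events contribute $O(\mathrm{OPT})$, as in (a). ∎

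Combining Theorem 1 with Observation 1 and with Proposition 1 of Appendix A gives the following separation.

**Corollary 1.** *Fix $n$ and $\varepsilon$, let $m$ be sufficiently large, and let times lie in $[1,m^3]$. Every truthful mechanism has approximation ratio at least $(n+1)/2-\varepsilon$. There is a seeded, a priori learnable interpolation mechanism in which swap-regret learners achieve expected average makespan at most $(3+\varepsilon)\mathrm{OPT}$ after $\mathrm{poly}(m)$ rounds.*

For exact equilibria, truthful play in phase two need not be assumed. Every machine forecasts some control, and in her probe each $\pi_j$ is strictly decreasing in her report. Any misreport therefore strictly lowers her expected utility, whatever the others do. If messages and reports are submitted together, every exact correlated equilibrium of that one-shot game has truthful reports, and Theorem 1 applies to it. This is consistent with [FGL19], whose lower bound concerns deterministic mechanisms.

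## 5 Weighted VCG Mechanisms

In this section, $n\ge2$ quasi-linear agents have arbitrary valuations $v_i:\Omega\to[0,1]$ over a finite set of outcomes. For positive weights $z$, let
$$\Phi(z)=\max_{o\in\Omega}\sum_iz_iv_i(o).$$
The *weighted VCG mechanism* $\mathrm{VCG}(z)$ selects a maximizer $o(z)$ and pays agent $k$ the amount $\sum_{i\ne k}z_iv_i(o(z))/z_k$. It is truthful, and agent $k$ has utility $\Phi(z)/z_k$. Running it requires exact maximization of weighted welfare.

**Theorem 2.** *Let $g:\mathbb R^n\to\mathbb R$ be concave, nondecreasing and 1-Lipschitz for the $\ell_1$ norm, and let $\varepsilon\in(0,1)$. There are $\delta=1/\mathrm{poly}(n/\varepsilon)$ and an unseeded interpolation mechanism with $O(\log(n/\varepsilon))$ bits per agent, whose second phase is a lottery over weighted VCG mechanisms with side payments, such that every $\delta$-CE satisfies*
$$g\big(\mathbb Ev_1(o),\dots,\mathbb Ev_n(o)\big)\ge g(x^*)-\varepsilon .$$
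*Here $o$ is the mechanism's outcome, and $x^*$ is the vector of expected values under any lottery over $\Omega$.*

*Proof.* Set $b=\zeta=\eta=\varepsilon/(4n)$. The controls are $w\in[0,1]^n$. The mechanism $M(w)$ draws $z$ uniformly from $w+[b,2b]^n$ and runs $\mathrm{VCG}(z)$. Let $X_i(w)=\mathbb E_z\,v_i(o(z))$. Define
$$\bar g(w)=\max_{x\in[0,1]^n}\{g(x)-\langle w,x\rangle\},$$
and fix a maximizer $x(w)$. The signal for $w_i$ is $V_i=x_i(w)-X_i(w)$. Its setter is agent $i$, and its forecaster is agent $k=i+1 \pmod n$.

We first construct a probe. Let $z^-$ and $z^+$ be $z$ with coordinate $i$ replaced by $w_i+b$ and $w_i+2b$, respectively. As a function of $z_i$, $\Phi$ is convex with subgradient $v_i(o(z))$. Hence
$$\mathbb E_z[\Phi(z^+)-\Phi(z^-)]=b\,X_i(w).$$

The probe $Q_i(w,a)$ draws $z$, noting that $z_k\le2$. It runs $\mathrm{VCG}(z^-)$ with probability $az_k/2$, runs $\mathrm{VCG}(z^+)$ with probability $(1-a)z_k/2$, and runs $\mathrm{VCG}(z)$ otherwise. It also pays agent $k$ the amount $\frac b2a\,x_i(w)$. The factor $z_k$ in these probabilities cancels the factor $1/z_k$ in her utility. So her expected utility is $\frac b2aV_i$ plus a term independent of $a$, and Lemma 1 applies with $B=\mathrm{poly}(n/\varepsilon)$.

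Fix a $\delta$-CE, let $\bar X=\mathbb EX(w)$, and let $c$ be a supergradient of $g$ at $\bar X$. Then $c\in[0,1]^n$ and $g(\bar X)=\langle c,\bar X\rangle+\bar g(c)$. For every $w$ we have $\bar g(c)\ge\bar g(w)+\langle w-c,x(w)\rangle$. Therefore
$$g(\bar X)\ge\mathbb E\big[\langle w,X(w)\rangle+\bar g(w)\big]+\mathbb E\big\langle w-c,\;x(w)-X(w)\big\rangle .$$

By (3), the last term is at least $-n\eta$. Since $o(z)$ maximizes $z$-weighted welfare, $\langle w,X(w)\rangle\ge\langle w,x^*\rangle-2bn$. By the definition of $\bar g$, $\langle w,x^*\rangle+\bar g(w)\ge g(x^*)$. Hence
$$g(\bar X)\ge g(x^*)-2bn-n\eta.$$
Finally, the probes change each expected value by at most $\zeta$, which costs at most $n\zeta$. The total loss is at most $\varepsilon$. ∎

**Corollary 2.** *In a combinatorial auction with values in $[0,1]$, a first phase of $O(\log(n/\varepsilon))$ bits per bidder brings $\min_i\mathbb Ev_i$ within an additive $\varepsilon$ of its optimum at every correlated equilibrium.*

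For comparison, take one item and any truthful mechanism. When all values are 1, some bidder wins with probability at most $1/n$. By monotonicity, this remains true when her value drops to $1/n$. Her expected value is then at most $1/n^2$, while the optimum is $1/(2n-1)$.

## Appendix A. Both Phases Are Necessary

We first check that bounding the processing times does not rescue truthful mechanisms. We use Theorem 1 of [ACKKS26]: *for nonnegative times and arbitrarily many jobs, every deterministic truthful fractional mechanism on $n$ machines has ratio at least $(n+1)/2$, even against the optimal integral makespan.*

**Proposition 1.** *Fix $n$ and $\alpha<(n+1)/2$. For all sufficiently large $m$, no truthful mechanism has ratio at most $\alpha$ on all instances in $[1,m^3]^{n\times m}$.*

*Proof.* Suppose such mechanisms exist for infinitely many $m$, and fix a nonprincipal ultrafilter on these values.

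Let $t$ be a nonnegative instance with $m_0$ jobs. For $m\ge m_0$, form $t^{(m)}$ by clipping $m^2t$ entrywise to $[1,m^3]$ and appending $m-m_0$ jobs that take time 1 on every machine. Let $x(t)$ be the ultralimit of the assignment probabilities of the first $m_0$ jobs on input $t^{(m)}$. This is a fractional schedule.

Row $i$ of $t^{(m)}$ depends only on row $i$ of $t$. The appended jobs cancel from every cyclic monotonicity inequality, and $t^{(m)}/m^2\to t$ on the other jobs. So these inequalities pass to the limit, and $x$ is truthfully implementable [Roc87].

Moreover, $\mathrm{OPT}(t^{(m)})\le m^2\mathrm{OPT}(t)+m$, and each expected load is at most the expected makespan. Dividing by $m^2$ shows that $x$ has ratio at most $\alpha$, a contradiction. ∎

A short first phase alone also fails. Suppose that the distribution of the schedule is determined by $c\le m\log_2n-1$ bits in total, together with a seed. Give each job time 1 on a uniformly random machine and time $H$ elsewhere. Even with the best messages for each instance, the probability of placing every job correctly is at most $2^cn^{-m}\le1/2$. The ratio is therefore at least $H/(2m)$.

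Finally, for task-independent second phases, the total communication in Theorem 1(a) is optimal up to a logarithmic factor. The proof uses independent copies of a star instance in the spirit of [CKK10].

**Proposition 2.** *Let $\alpha\ge1$ and $k=\lfloor48\alpha\rfloor+2\le n$. For some $m\le n^2$ and $H\le n^3$, every interpolation mechanism, seeded or not, with a task-independent second phase and price of anarchy at most $\alpha$ uses at least $\lfloor n/k\rfloor$ first-phase bits in total.*

*Proof.* Form $J=\lfloor n/k\rfloor$ disjoint groups of $k$ machines. Create one job for each pair of machines in the same group. Let $m$ be the number of jobs, and let $H=nm$. A job is *on* if it takes time $m$ on its two endpoints and $H$ elsewhere. It is *off* if it takes time 1 everywhere.

Choose a uniformly random center in each group, independently, and turn on exactly the jobs incident to a center. Giving each of these jobs to its other endpoint shows that $\mathrm{OPT}\le2m$.

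Fix a task-independent mechanism. Charge each job to an endpoint that receives it with probability at least $1/3$ when it is on. If there is no such endpoint, the job goes to a third machine with probability at least $1/3$, and we charge it to either endpoint.

Call a machine *heavy* if at least $(k-1)/4$ jobs are charged to it. If some center is heavy, the expected makespan is at least
$$\min\{m(k-1)/12,\;H/3\}=m(k-1)/12.$$

If a group has $s\ge1$ machines that are not heavy, counting the jobs among them gives $\binom s2<s(k-1)/4$, so $s\le k/2$. Thus the probability that no center is heavy is at most $2^{-J}$.

With at most $J-1$ bits, each seed allows at most $2^{J-1}$ second-phase mechanisms. With probability at least $1/2$, every one of them has a heavy center. Averaging over the seed, some instance has ratio at least $(k-1)/48>\alpha$. ∎

## Appendix B. Omitted Proof from Section 4

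**Proof overview.** Ties within a set of $k$ machines depend on only $k$ parameters, namely $T$ and $k-1$ ratios of weights. A violation of (4) requires more than $5k/4$ independent coincidences in the seed, which is too many for these parameters to produce.

*Proof of Lemma 3.* Since $d_{ij}\ge1$, the function $\ln d_{ij}$ is $\Lambda'$-Lipschitz in $T$, where $\Lambda'=3\Lambda H^2$.

Suppose that (4) fails for some $T,w,A$. Then $k=|A|\ge2$. Put $\ell=\lfloor5k/4\rfloor+1$. For each job with $N_j\cap A\ne\emptyset$, call the smallest element $\iota(j)$ of this set its *anchor*. There are $\ell$ distinct pairs $(i,j)$ with $i\in N_j\cap A$ and $i\ne\iota(j)$. Each of them satisfies
$$|\ln s_{ij}-\ln s_{\iota(j)j}|\le\Delta .$$

Round $T$ to a grid of spacing $\Delta/\Lambda'$ in its interval. Round each of the $k-1$ numbers $\ln(w_i/w_{\min A})$, for $i\in A\setminus\{\min A\}$, to a multiple of $\Delta$. Each difference above changes by at most $4\Delta$. So each of the $\ell$ pairs satisfies

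$$|\xi_{ij}-\xi_{\iota(j)j}-c_{ij}|\le5\Delta, \tag{8}$$

where $c_{ij}$ is determined by the instance, the anchor and the rounded values.

A *witness* consists of the set $A$, the $\ell$ pairs, the anchors of their jobs, and the $k$ rounded values. Each rounded value has at most $P_0/\Delta$ possibilities, for a polynomial $P_0\ge1$ that does not depend on $\Delta$. For a given $k$, the number of witnesses is therefore at most
$$n^k\,(mn^2)^\ell\,(P_0/\Delta)^k .$$

Fix a witness, and condition on the seed entries of its anchors. The $\ell$ entries $\xi_{ij}$ in (8) are distinct from these and from each other. So all the inequalities (8) hold with probability at most $(10\Delta/\varepsilon)^\ell$.

Since $k\le4\ell/5$ and $\Delta\le1$, the probability of a violation with $|A|=k$ is at most
$$\big(10\,mn^3P_0\,\Delta^{1/5}/\varepsilon\big)^{\ell}.$$
Choose $\Delta=\big(\varepsilon\zeta/(20mn^3P_0)\big)^5$, which makes this bound $(\zeta/2)^\ell$. Different values of $k$ give different values of $\ell$, so the sum over $k$ is at most $\zeta$. ∎
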